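# A Short Proof of Corrected Delay Bounds for Distributed Coding of Time-Varying Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Koksal studied the delay of Slepian-Wolf coding when the joint source law changes from block to block and only its marginals are observed. Their main result bounds the delays of Wait-to-Encode and Wait-to-Decode strategies, from above and below, at the scale $\eta^{-2}$, where $1-\eta$ is the channel load. We show that none of their four inequalities holds in the stated generality, and we give a short proof of a corrected version. Suppose that the marginals leave the conditional entropy uncertain, and that the outage level is at most $1/4$ and below a positive threshold set by the source. Then, for all small $\eta$, both lower bounds and the Wait-to-Decode upper bound hold with the original constants. So does the Wait-to-Encode upper bound, once the proposed adaptive rule is replaced by batches of fixed length. The adaptive rule itself can have delay of larger order on a first-in-first-out channel. Under the same assumptions, the proof gives the exact leading constant of the least Wait-to-Encode delay.

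**Index Terms.** Slepian-Wolf coding, batching, heavy traffic, Wald's identity.

## I. Introduction

A node that compresses its observations for a receiver holding correlated data needs only the conditional entropy rate [2]. If the correlation drifts, the sender may not know this rate. It can average out the uncertainty by coding many blocks together, but the blocks must then wait.

We revisit the analysis of this tradeoff by Chen, Li and Koksal [1]. Their main result, Theorems 2 and 3 of [1], asserts that the delay is of order $\eta^{-2}$ at load $1-\eta$. These theorems are false as printed, so they cannot be proved at full strength. We prove a corrected statement with the same constants, and give counterexamples to the original.

**Sample scenario:** Two cameras film one street. Each can estimate the statistics of its own pictures, but neither knows how similar the two views currently are. To be safe, the sender pads a batch of $K$ blocks by an amount of order $\sqrt K$. The spare capacity during that batch is of order $\eta K$, which suggests $K\asymp\eta^{-2}$. The work lies in handling batches whose lengths are chosen adaptively.

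**Background, Related Work, and our Contributions:** The model and strategies come from [1], whose Wait-to-Decode scheme builds on sequential binning [3]. The rate needed for one batch is an instance of information-spectrum theory [4], and its Gaussian approximation is familiar from second-order source coding [5]. Our main tool is Wald's second identity [6]. We also use Kingman's queueing bound [7] and, in one counterexample, a rotation argument of the Dvoretzky-Motzkin type [8]. None of these tools is new.

The only earlier proof of the delay bounds that we know is that of [1]. Its upper bound assumes that ignoring the marginals is the worst case. Its lower bound introduces a genie, splits batches at a tuned length, and then uses a Chernoff upper estimate of that length as a lower estimate. We avoid all of these steps. Our contributions are as follows.

**(1)** We control adaptive batches through a single $L^2$ norm. The Wait-to-Decode upper bound then follows from Minkowski's inequality, and both lower bounds from one application of Jensen's inequality. The lower bounds require uncertain conditional entropy and an outage level below a threshold $\epsilon_0>0$.

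**(2)** Under those two conditions, we show that fixed-length batches are asymptotically optimal in the Wait-to-Encode class. If the outage level is also at most $1/4$, we recover all four original inequalities for small $\eta$, with fixed-length batches in the Wait-to-Encode upper bound.

**(3)** We show that restrictions on the load and on the outage level are unavoidable, and that the adaptive Wait-to-Encode rule of [1] need not be order optimal.

## II. System Model

**Source model.** Block $t=1,2,\dots$ consists of $n$ i.i.d. pairs $(X,Y)$, over finite alphabets, with law $F_t$. The laws $F_t$ are i.i.d. on a finite set, each element of which has positive probability. Laws with the same two marginals form a *group*. Both nodes learn the group $G_t$ of $F_t$ at the end of block $t$.

Let $H_t$ be the conditional entropy $H(X|Y)$ under $F_t$. Write $\mu$, $\sigma^2$ and $H_{\max}$ for its mean, variance and largest value, and assume $\sigma>0$. Group $i$ has probability $\phi_i$. Given $G_t=i$, the mean and variance of $H_t$ are $\mu_i$ and $\sigma_i^2$.

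**System.** Node $X$ reaches node $Y$ through a noiseless first-in-first-out (FIFO) channel of rate $c$. Time is measured in blocks, so a message of $nR$ bits takes time $R/c$ to transmit.

**Delay model.** Block $t$ occupies the interval $(t-1,t]$. Its delay $W(t)$ runs from time $t-1$ until it is decoded.

## III. Problem Statement

Fix an outage level $\epsilon\in(0,1)$. The cost of a strategy $\pi$ is

$$\overline W(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,W(t).$$

For $0<\eta<1$, set

$$c=\frac{\mu}{1-\eta},\qquad \delta=c-\mu=\eta c .$$

Heavy traffic is the limit $\eta\downarrow0$, or equivalently $\delta\downarrow0$, with the source and $\epsilon$ fixed. As in Theorem 3 of [1], our lower bounds concern the strategies of the next section, and not arbitrary codes.

## IV. Approaches

Every strategy considered here cuts the sequence of blocks into consecutive *batches*. For a batch $B$, define

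$$N=|B|,\qquad S=\sum_{t\in B}H_t,\qquad A=\sum_{t\in B}\mu_{G_t},\qquad V=\sum_{t\in B}\sigma_{G_t}^2 .$$

Given the list $g$ of its groups, $S$ is a sum of independent terms, with mean $A$ and variance $V$. The rate assigned to $B$ is the quantile

$$R=\min\{r:\ \mathbb P(S>r\mid g)\le\epsilon\}.\tag{1}$$

Since $0\le H_t\le H_{\max}$, we have $0\le R\le H_{\max}N$, and appending a block cannot decrease $R$.

**Theorem 1** (cf. [1, Theorem 1]). *Fix $g$. As $n\to\infty$, the infimum of the rates at which the whole batch can be recovered with limiting error probability at most $\epsilon$ is $R$.*

The proof is in the Appendix. Following [1], we compute delays at the rate $R$ itself.

### A. Wait-to-Encode Strategies

A strategy in the class $\Pi_{WE}$ decides at the end of each block whether to close the current batch. The decision may be randomized and may use the entire past. On closing, a message of $nR$ bits joins the queue, and the batch is decoded when that message has been delivered. Two members of the class matter here:

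- $\pi^*_{WE}$, proposed in [1], closes the batch as soon as $R\le cN$.
- $\pi_K$ closes the batch as soon as $N=K$.

### B. Wait-to-Decode Strategy

The strategy $\pi_{WD}$ forms the same batches as $\pi^*_{WE}$, but sends $nc$ bits after every block. It decodes a batch one time unit after the batch closes. The delays in a batch therefore add up to $N(N+3)/2$.

Our results on $\pi_{WD}$ concern its delay only, because it need not meet the outage constraint. For example, let $X$ and $Y$ be uniform bits that are equal or independent with probability $1/2$ each, and let $1/2<c<1$. The batch length is then deterministic, and the last block of a batch enters just one message of $nc$ bits. Its limiting outage probability is at least $1/2$.

### C. Batches of the Adaptive Rule

The batch lengths $N_1,N_2,\dots$ of $\pi^*_{WE}$ and $\pi_{WD}$ are i.i.d. A batch was still open one block before its end. By monotonicity of $R$, every batch, and every initial segment of one, thus satisfies

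$$R\ge c(N-1).\tag{2}$$

Markov's inequality gives $\mathbb P(N_1>k)\le\epsilon^{-1}\mathbb P(H_1+\dots+H_k>ck)$, which decays exponentially by Hoeffding's inequality. Hence $N_1$ has moments of all orders.

## V. Performance Bounds

Split the variance as $\sigma^2=a^2+v^2$, where

$$a^2=\operatorname{Var}(\mu_{G_t}),\qquad v^2=\sum_i\phi_i\sigma_i^2 .$$

The marginals reveal the first part and hide the second. With $\Phi$ the standard normal distribution function, put

$$L=\ln(1/\epsilon),\qquad z=\max\{0,\Phi^{-1}(1-\epsilon)\}.$$

Let $M=H_{\max}-\mu$, let $M_i$ be the largest entropy in group $i$ minus $\mu_i$, and let $w_i=\phi_i\mu_i/\mu\le 1$. Define

$$\Gamma=\frac{2L}{\delta^2}\Big(\sigma^2+\frac{M\delta}3\Big),\qquad \Gamma_i=\frac{2Lw_i\phi_i}{\delta^2}\Big(\phi_i\sigma_i^2+\frac{w_iM_i\delta}3\Big).$$

In the notation of [1], $\Gamma=\gamma/\eta^2$, $\Gamma_i=w_i^3\gamma_i/\eta^2$ and $w_i=1/(1+\beta_i)$. The four claims of [1], made for all $\eta$ and $\epsilon$ and for every group $i$ with more than one law, read

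$$\overline W(\pi^*_{WE})\le\tfrac32\Gamma+\tfrac12,\tag{3}$$

$$\overline W(\pi_{WD})\le\tfrac12\Gamma+\tfrac32,\tag{4}$$

$$\inf_{\pi\in\Pi_{WE}}\overline W(\pi)\ge\tfrac4{27}\Gamma_i+(1-\eta)(1-w_i)+\tfrac16\phi_i,\tag{5}$$

$$\overline W(\pi_{WD})\ge\tfrac2{27}\Gamma_i+(1-\eta)(1-w_i)+\tfrac12\phi_i.\tag{6}$$

We need two lemmas. The first estimates the padding $R-A$. When $v>0$, let

$$\epsilon_0=\inf\{\mathbb P(S>A\mid g):\ g\text{ has }V>0\}.$$

**Lemma 1.** *The following hold for all batches, with constants that do not depend on $\eta$.*

*(i) For each $z_+>z$ there is $C>0$ such that $R-A\le z_+\sqrt V+C$.*

*(ii) If $v>0$, then $0<\epsilon_0\le 1/2$. If also $\epsilon<\epsilon_0$, then for each $z_-\in(0,z)$ there is $C>0$ such that $R-A\ge z_-V/\sqrt{V+C}$.*

*Proof.* The conditional law of $S-A$ depends only on the number of blocks from each group with $\sigma_i>0$. Only finitely many such count vectors have $V$ below a given bound. The summands are uniformly bounded, so Lindeberg's central limit theorem shows that, as $V\to\infty$,

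$$\frac{R-A}{\sqrt V}\to\Phi^{-1}(1-\epsilon),\qquad \mathbb P(S>A\mid g)\to\frac12 .$$

The first limit gives (i), with $C$ covering the finitely many exceptions. The second gives $0<\epsilon_0\le1/2$, since $\mathbb P(S>A\mid g)>0$ whenever $V>0$.

Now let $\epsilon<\epsilon_0$. Then $R-A\ge z_-\sqrt V$ with finitely many exceptions. In each exception $V>0$, so $R>A$ by the definition of $\epsilon_0$. A large $C$ therefore covers them all. ∎

For the second lemma, fix a horizon $T$ and cut the last batch at $T$, so that the batches partition $\{1,\dots,T\}$. For a function $\xi$ of a batch, define

$$\langle\xi\rangle=\frac1T\,\mathbb E\sum_B\xi(B),\qquad \|\xi\|=\langle\xi^2\rangle^{1/2}.$$

This is an $L^2$ norm with respect to a finite measure. Clearly $\langle N\rangle=1$, $\langle A\rangle=\mu$ and $\langle V\rangle=v^2$. Let $b^2=\operatorname{Var}(\sigma^2_{G_t})$.

**Lemma 2** (Wald's second identity). *For every strategy of Section IV and every $T$,*

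$$\|A-\mu N\|=a,\qquad\|V-v^2N\|=b .$$

*Proof.* Let $\xi_t$ be $\mu_{G_t}-\mu$ or $\sigma_{G_t}^2-v^2$. Then

$$\sum_B\Big(\sum_{t\in B}\xi_t\Big)^2=\sum_{t\le T}\xi_t^2+2\sum_{s<t\le T}\xi_s\xi_t\,\mathbf 1\{s,t\text{ share a batch}\}.$$

The indicator and $\xi_s$ are determined before block $t$, so every cross term has mean zero. ∎

### A. Delay Upper Bounds

**Theorem 2.** *For every $\epsilon\in(0,1)$,*

$$\limsup_{\eta\downarrow0}\delta^2\,\overline W(\pi_{WD})\le\tfrac12(a+zv)^2,\qquad \limsup_{\eta\downarrow0}\delta^2\inf_K\overline W(\pi_K)\le\tfrac32z^2v^2 .$$

*Proof.* Take $z_+$ and $C$ from Lemma 1(i).

*Wait-to-Decode.* By (2), $\delta N\le(A-\mu N)+z_+\sqrt V+C+c$. Hence

$$\delta N\le|A-\mu N|+z_+\sqrt V+\sqrt{(C+c)\,\delta N},$$

because the last term is at least $\min\{C+c,\delta N\}$. Minkowski's inequality and Lemma 2 give

$$\delta\|N\|\le a+z_+v+\sqrt{(C+c)\delta}.\tag{7}$$

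The batch containing $T$ is among the first $T$ batches. Its full squared length therefore has mean at most $(T\,\mathbb EN_1^4)^{1/2}=o(T)$, and cutting it is harmless. Summing $N(N+3)/2$ over batches yields

$$\overline W(\pi_{WD})=\tfrac32+\tfrac12\limsup_{T\to\infty}\|N\|^2.\tag{8}$$

Insert (7), let $\eta\downarrow0$, and then let $z_+\downarrow z$.

*Fixed batches.* Take $y>z_+v$ and $K=\lceil y^2/\delta^2\rceil$. Messages arrive every $K$ time units. Their transmission times are bounded by i.i.d. copies of $\tau=(A+z_+\sqrt V+C)/c$. Since $\mathbb E\sqrt V\le v\sqrt K$ and $\delta K\ge y\sqrt K$,

$$c\,(K-\mathbb E\tau)\ge(y-z_+v)\sqrt K-C,\qquad \operatorname{Var}\tau=O(K).$$

Kingman's bound [7] states that an initially empty FIFO queue, with i.i.d. service times $\tau$ and arrivals spaced $K>\mathbb E\tau$ apart, has mean waiting times at most $\operatorname{Var}\tau/(2(K-\mathbb E\tau))$. Here this is $O(\sqrt K)$, and shorter service times only reduce the wait. On average, a block also spends $(K+1)/2$ at the encoder and at most $K$ in transmission. So $\overline W(\pi_K)\le\frac32K+O(\sqrt K)$. Let $\eta\downarrow0$, then $y\downarrow z_+v$ and $z_+\downarrow z$. ∎

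Note that (7) and (8) are valid at every load.

### B. Delay Lower Bounds

**Theorem 3.** *If $v>0$ and $\epsilon<\epsilon_0$, then*

$$\liminf_{\eta\downarrow0}\delta^2\,\overline W(\pi_{WD})\ge\tfrac12z^2v^2,\qquad \liminf_{\eta\downarrow0}\delta^2\inf_{\pi\in\Pi_{WE}}\overline W(\pi)\ge\tfrac32z^2v^2 .$$

*Proof.* Fix $\eta$ and a strategy with $\overline W<\infty$. Take $z_-$ and $C$ from Lemma 1(ii).

First, the padding must fit into the spare capacity. Let $U_T$ count the blocks $t\le T$ that are undecoded at time $T$. Block $t$ is counted for at most $W(t)$ values of $T$, so $\mathbb EU_T$ stays bounded along some sequence $T\to\infty$. We work along this sequence. The decoded batches have total rate at most $cT$, and the others at most $H_{\max}U_T$. Thus $\langle R-A\rangle\le\delta+o(1)$.

Second, this forces long batches. The map $\xi\mapsto\langle V\xi\rangle/v^2$ is an expectation, and $x\mapsto(x+C)^{-1/2}$ is convex. Jensen's inequality gives

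$$\delta+o(1)\ \ge\ z_-\Big\langle\frac V{\sqrt{V+C}}\Big\rangle\ \ge\ \frac{z_-v^2}{\sqrt{\|V\|^2/v^2+C}} .$$

Lemma 2 gives $\|V\|\le v^2\|N\|+b$, and therefore

$$\|N\|\ \ge\ \frac{z_-v}{\delta}-\frac{\sqrt C}{v}-\frac b{v^2}-o(1).\tag{9}$$

Third, long batches cause delay. Waiting for the batch to close contributes at least $\frac12\|N\|^2$ to the mean delay of the first $T$ blocks. Under Wait-to-Encode, each block also waits for its message to be transmitted, which takes at least $R/c\ge A/c$. By monotonicity of $R$, this includes the cut batch. The Cauchy-Schwarz inequality and Lemma 2 bound this second contribution below by

$$\frac{\langle NA\rangle}c\ \ge\ (1-\eta)\|N\|^2-\frac ac\|N\| ,$$

which increases with $\|N\|$ once $\|N\|\ge a/\mu$. Insert (9), whose constants do not depend on the strategy. Let $T\to\infty$, then $\eta\downarrow0$, then $z_-\uparrow z$. ∎

Together, Theorems 2 and 3 show that, for $v>0$ and $\epsilon<\epsilon_0$,

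$$\inf_{\pi\in\Pi_{WE}}\overline W(\pi)\sim\frac{3z^2v^2}{2\mu^2\eta^2},\qquad \overline W(\pi_{WD})=\Theta(\eta^{-2}).$$

### C. Delay Bounds with the Original Constants

**Corollary 1.** *Fix the source and $\epsilon$. For all sufficiently small $\eta$:*

*(a) inequality (3) holds with $\pi^*_{WE}$ replaced by $\pi_K$, for a suitable $K=K(\eta)$;*

*(b) inequality (4) holds if $\epsilon<e^{-1/2}$;*

*(c) inequalities (5) and (6) hold for every group if $v>0$, $\epsilon<\epsilon_0$ and $\epsilon\le1/4$.*

*Proof.* As $\eta\downarrow0$, we have $\delta^2\Gamma\to2L\sigma^2$ and $\delta^2\Gamma_i\to2Lw_i\phi_i^2\sigma_i^2\le2Lv^2$. It remains to compare constants. We use the standard bounds

$$\frac{z\,\Phi'(z)}{1+z^2}\le1-\Phi(z)\le\tfrac12e^{-z^2/2}\qquad(z\ge0).$$

For $\epsilon\le1/2$, the upper bound gives $1+z^2<2L$. This also holds for $1/2<\epsilon<e^{-1/2}$, where $z=0$. In both ranges, $(a+zv)^2\le(1+z^2)\sigma^2<2L\sigma^2$, so Theorem 2 gives (b). It also gives (a), since $z^2<2L$ for every $\epsilon$.

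For $z>0$, the lower bound gives $z\,dL/dz\le1+z^2<2L$, so $L/z^2$ decreases in $z$. At $\epsilon=1/4$ we have $L<1.39$ and $z>0.67$, whence $L/z^2<27/8$. Thus $\frac8{27}Lv^2<z^2v^2$ for all $\epsilon\le1/4$, and Theorem 3 gives (c). ∎

The upper-bound argument of [1] does establish a statement for all $\eta$ and $\epsilon$, but about different strategies. Bernstein's inequality [9] gives $\mathbb P(H_1+\dots+H_K>cK)\le e^{-KL/\Gamma}$. Nodes that ignore the marginals can therefore use batches of length $K=\lceil\Gamma\rceil$ at rate $cK$. Their delays are the right sides of (3) and (4) with $\Gamma$ rounded up.

### D. Counterexamples to the Unrestricted Bounds

Consider a source with two equally likely groups. In the first, $X=Y=0$. In the second, $X$ and $Y$ are uniform bits that are independent with probability $p$ and equal otherwise.

**The outage level must be restricted.** For any $\epsilon$, take $p=\epsilon/2$. Every single block has $R=0$, so $\pi^*_{WE}$ and $\pi_{WD}$ have delay at most $2$ at every load. But $\Gamma_2\to\infty$ as $\eta\downarrow0$, so (5) and (6) fail.

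For sources with one group, the threshold $\epsilon_0$ cannot be raised. If $\epsilon>\epsilon_0$, some fixed $K$ has $R\le\mu K$, and $\pi_K$ has bounded delay as $\eta\downarrow0$.

**The load must be restricted.** Take $p=1/2$ and $\eta=4/5$. Then $c=5/4>H_{\max}$, and both delays are again at most $2$. But $\Gamma_2\to\infty$ as $\epsilon\downarrow0$, so (5) and (6) fail. For any source, $\Gamma\to0$ as $\eta\uparrow1$. Then (3) and (4) fail, since their left sides are at least $1$ and $2$.

**The rule $\pi^*_{WE}$ must be replaced.** One long message creates a backlog, and the later messages of this rule leave too little slack to clear it.

**Proposition 1.** *Suppose $a>0$ and $R\ge A$ for every batch. (The latter holds if $v=0$ or $\epsilon<\epsilon_0$.) Then $\delta^2\,\overline W(\pi^*_{WE})\to\infty$ as $\eta\downarrow0$.*

*Proof.* Fix $x>0$. Put $k=\lceil x/\delta^2\rceil$ and $Z_j=\sum_{t\le j}(\mu_{G_t}-c)$. If $Z_1,\dots,Z_k$ are all positive, then $N_1>k$.

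When $Z_k>0$, extend the walk by repeating its first $k$ steps periodically, and let $u_j=\min_{l\ge j}Z_l$. Then $u_k-u_0=Z_k$. An increment $u_{j+1}-u_j$ vanishes unless all later values of the walk exceed $Z_j$, and in that case it is at most $H_{\max}$. So at least $Z_k/H_{\max}$ of the $k$ rotations of the steps have all partial sums positive. The rotations have the same law, whence

$$k\,\mathbb P(N_1>k)\ge\mathbb E\max\{Z_k,0\}/H_{\max}\to\infty.\tag{10}$$

The divergence holds because $Z_k/\sqrt k$ converges in law to a normal variable with variance $a^2>0$.

Call a batch *late* if one of the $\lfloor k/2\rfloor$ preceding batches is longer than $k$. For all but the first $\lfloor k/2\rfloor$ batches, this event has a common probability $q$, and $q\to1$ by (10). The event is independent of the batch's own length. By the strong law for finitely dependent sequences, a fraction $q$ of all blocks lie in late batches.

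By (2), message $l$ takes at least $N_l-1$ to transmit. Let batch $j$ be late because $N_i>k$. Messages $i,\dots,j$ are sent in order after batch $i$ closes, and batch $j$ closes $N_{i+1}+\dots+N_j$ later than batch $i$. Message $j$ therefore spends at least $N_i-(j-i+1)\ge k/2$ in the queue and channel. Hence $\overline W\ge qk/2$, and $\liminf\delta^2\overline W\ge x/2$. Since $x$ is arbitrary, the claim follows. ∎

**The constant $e^{-1/2}$ in Corollary 1(b) cannot be raised.** Let $v=0$, so that $R=A$ and $a=\sigma$. By (2) and the closing rule, each completed batch of $\pi_{WD}$ has $|(A-\mu N)-\delta N|\le c$. Lemma 2 then gives $\sigma\le\delta\|N\|+c\|1\|+o(1)$ as $T\to\infty$. The renewal theorem gives $\|1\|^2\to1/\mathbb EN_1$, and (10) shows that $\mathbb EN_1\to\infty$ as $\eta\downarrow0$. By (8), $\liminf\delta^2\overline W(\pi_{WD})\ge\sigma^2/2$. This contradicts (4) when $L<1/2$.

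### E. Numerical Evaluation

The threshold $\epsilon_0$ has an explicit lower bound, by a standard fourth-moment argument. Let $\kappa\ge3$ bound the kurtosis of $H_t$ in every group with $\sigma_i>0$. Given $g$, expanding the fourth power shows that $\mathbb E(S-A)^4\le\kappa V^2$. The Hölder and Cauchy-Schwarz inequalities then give

$$\sqrt{V/\kappa}\le\mathbb E|S-A|=2\,\mathbb E\max\{S-A,0\}\le2\sqrt{V\,\mathbb P(S>A)}.$$

Thus $\epsilon_0\ge1/(4\kappa)$.

The numerical example of [1] has $\epsilon=0.01$ and three groups. Their entropies are $\{2\}$, $\{3,4\}$ and $\{4,5,6\}$, with probabilities $\{0.1\}$, $\{0.2,0.2\}$ and $\{0.12,0.19,0.19\}$. Here $a^2=1.1209$ and $v^2=0.4002$. We may take $\kappa=3$, so $\epsilon_0\ge1/12$ and all our results apply. The rounded coefficients of $\delta^{-2}$ are as follows.

| Strategy | Bounds stated in [1] | Proved here |
|---|---|---|
| Best in $\Pi_{WE}$ | between $0.13$ and $21.0$ | $3.25$ |
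| $\pi_{WD}$ | between $0.06$ and $7.0$ | between $1.08$ and $3.20$ |
| $\pi^*_{WE}$ | between $0.13$ and $21.0$ | $\infty$ |

## VI. Conclusions

The $\eta^{-2}$ law of [1] holds for $\pi_{WD}$ and for the best Wait-to-Encode strategy, provided that $v>0$ and $\epsilon<\epsilon_0$. Apart from a standard queueing bound, its proof needs only a Gaussian estimate for one batch and an $L^2$ identity across batches. The unrestricted inequalities are false, and fixed-length batches must take the place of $\pi^*_{WE}$. We have not determined the exact constant for $\pi_{WD}$ in general, nor tried to optimize the number $1/4$ in Corollary 1.

## Appendix: Proof of Theorem 1

We use the standard information-spectrum argument [4]. All probabilities are conditional on $g$. Let $\theta$ range over the finite set $\Theta$ of sequences of laws compatible with $g$, and let $S_\theta$ be the corresponding value of $S$. Under $\theta$, the law of large numbers gives

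$$-\tfrac1n\log_2P_\theta(\mathbf X\mid\mathbf Y)\to S_\theta\quad\text{in probability}.$$

**Achievability.** Let $R<s<r$. Assign the source words independently and uniformly to $\lceil2^{nr}\rceil$ bins. Given $\mathbf y$, the decoder lists the words $\mathbf x$ with $P_\theta(\mathbf x\mid\mathbf y)\ge2^{-ns}$ for some $\theta$, and looks for a unique listed word in the received bin. The list has at most $|\Theta|2^{ns}$ entries. It misses $\mathbf X$ with probability at most $\mathbb P(S\ge s)+o(1)\le\epsilon+o(1)$. Another entry shares the bin with probability at most $|\Theta|2^{-n(r-s)}\to0$. Some fixed binning does at least as well as this average.

**Converse.** Let $r<s<R$. For each $\mathbf y$, a code of rate $r$ recovers at most $\lceil2^{nr}\rceil$ words. Under $\theta$, its probability of success is therefore at most

$$P_\theta\big\{P_\theta(\mathbf X\mid\mathbf Y)>2^{-ns}\big\}+\lceil2^{nr}\rceil2^{-ns},$$

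which tends to zero if $S_\theta>s$. The limiting error probability is thus at least $\mathbb P(S>s)$, and this exceeds $\epsilon$ by (1). ∎

## References

[1] F. Chen, B. Li and C. E. Koksal, "Low-delay distributed source coding for time-varying sources with unknown statistics," arXiv:1610.08482, 2016. Earlier version in *Proc. IEEE INFOCOM*, 2015.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, pp. 471–480, 1973.

[3] C. Chang, S. C. Draper and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006.

[4] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[5] R. Nomura and T. S. Han, "Second-order Slepian-Wolf coding theorems for non-mixed and mixed sources," arXiv:1207.2505, 2012.

[6] Y. S. Chow, H. Robbins and H. Teicher, "Moments of randomly stopped sums," *Ann. Math. Statist.*, vol. 36, pp. 789–799, 1965.

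[7] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[8] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, pp. 305–313, 1947.

[9] F. Chung and L. Lu, *Complex Graphs and Networks*. American Mathematical Society, 2006.
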